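\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\lra}{\mathcal{LRA}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\vv}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\WMI}{WMI}
\DeclareMathOperator{\tw}{tw}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{mydef}[thm]{Definition}
\newtheorem{cla}[thm]{Claim}
\newtheorem{exa}[thm]{Example}
\newtheorem{pro}[thm]{Proposition}

\title{Search-Based Weighted Model Integration on Arbitrary Primal Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing tractability results for weighted model integration (WMI) with linear constraints between variables require the primal graph to be a shallow tree. We give an exact search algorithm with a guarantee for every primal graph. With $n$ variables and $m$ atoms, its search space has size $O(n\,m^{(\kappa+1)(\tau+1)})$. Here $\tau$ is the treewidth and $\kappa$ is a parameter, the cascade number, that generalizes the height of a tree. We also show that every graph with a large cascade carries hard instances. This classifies the tractable primal graphs: unless $\mathrm{FPT}=\#\mathrm{W}[1]$, a recursively enumerable class of graphs admits polynomial-time WMI exactly when it has bounded treedepth. On trees we prove a sharper bound, which is polynomial on balanced trees with convex constraints of any size.
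\end{abstract}

\section{INTRODUCTION}

Weighted model integration (WMI) asks for the integral of a weight function over the solutions of a formula in linear real arithmetic \citep{belle15}. It expresses probabilistic inference in models that combine continuous variables, discrete variables and hard constraints.

In discrete models, the effect of the dependency graph on inference is well understood. Search with caching takes time exponential only in the treewidth \citep{dechter07}, and under a standard complexity assumption no class of graphs of unbounded treewidth is tractable \citep{dalmau04}.

Much less is known for WMI. \citet{zeng19} introduced search over real variables and proved that it is quasi-polynomial when the primal graph is a balanced tree. Message passing improved this bound, again for trees \citep{zeng20a}. On the other side, WMI is \#P-hard on paths, and on some graphs of treewidth two and logarithmic diameter \citep{zeng19b,zeng20b}. These hardness results have been read as saying that efficient inference needs a tree. They concern two particular families, however, and do not determine what happens on other graphs with cycles.

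In this paper we extend the complexity theorem of \citet{zeng19} to all primal graphs and all polynomial per-literal weights. We show that each boundary between two pieces of a partial integral is caused by atoms arranged in a pattern that we call a cascade. This leads to a search algorithm whose exponent is, up to a constant, the treewidth times the size of the largest cascade. It runs in polynomial or quasi-polynomial time on many graphs with cycles, such as shallow trees with a few global variables. Conversely, any cascade can be used to add up numbers, which yields a dichotomy over classes of primal graphs, and a second reduction explains why the exponent is a product. On a tree of height $h$, we reduce the cost for convex constraints to $2^h$ times a polynomial, where the base of the earlier bounds grows with the number of atoms.

\section{BACKGROUND}

We work with quantifier-free formulas of linear real arithmetic, or SMT($\lra$) theories, in conjunctive normal form. An atom compares a \emph{form}, by which we mean a nonconstant affine function with integer coefficients, with zero. The \emph{primal graph} $G$ of a theory joins two variables when some clause contains both.

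\begin{exa}\label{ex:sensor}
Sensors are placed at the nodes of a tree $B$ and have readings $x_i\in[0,1]$. Adjacent readings are close, and each reading is constrained by an ambient level $y\in[0,1]$:
\[
\theta_B=\bigwedge_{ij\in B}(-d_{ij}\le x_i-x_j\le d_{ij})\ \land\ \bigwedge_i\,(x_i\le a_iy\ \lor\ x_i\ge y+b_i).
\]
The primal graph is $B$ with one more vertex adjacent to all others. Every edge of $B$ lies in a triangle.
\end{exa}

\begin{mydef}\textbf{(WMI)}
Let $\theta$ be a theory over $n$ real variables $\vv x$, and let $\mathcal L$ be a set of literals, each with a polynomial weight $p_\ell$. Then
\[
\WMI(\theta,w)=\int_{\vv x\models\theta}w(\vv x)\,d\vv x,
\qquad w(\vv x)=\prod_{\ell\in\mathcal L,\ \vv x\models\ell}p_\ell(\vv x).
\]
Model integration (MI) is the case $w=1$.
\end{mydef}

Boolean variables are covered as well. Each can be replaced by the sign of a new variable in $[-1,1]$, which preserves the integral and the primal graph \citep[Proposition~3.4]{zeng19}.

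We assume that every variable has a numerical lower and upper bound among the unit clauses. We also assume that the atom of each $\ell\in\mathcal L$ occurs in a clause containing all variables of $p_\ell$, so that weights create no dependencies outside $G$. Weights have rational coefficients. Coefficients are written in binary and exponents in unary. We write $m$ for the number of distinct forms and $N$ for the length of the input. Running times count bit operations, and heights of trees count edges. Components of $G$ can be integrated separately, so our algorithms take $G$ to be connected.

\paragraph{Known Complexity Bounds}
Let $G$ be a tree of height $h_p$. \citet[Theorem~4.4]{zeng19} bound the search space of their algorithm SMI by
\begin{equation}\label{eq:smi}
O\big(l\cdot(n^3m^{h_p})^{h_t}\big),
\end{equation}
where $l$ and $h_t$ are the number of leaves and the height of the pseudo tree that guides the search. The best stated bound we know is for the message-passing algorithm MP-WMI. It creates $O((4nc)^{2d+2})$ pieces, where $c$ bounds the size of the formula on a factor and $d$ is the diameter of the factor graph \citep[Proposition~24]{zeng20a}. Unrolling Proposition~22 of that paper gives the better estimate $(2c)^{h_p}N^{O(1)}$, and we compare against this one. Both algorithms are restricted to trees.

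\section{STRUCTURE BEYOND TREES}

We first show why the treatment of trees is wasteful on graphs with cycles. We then define the structure that controls the actual number of pieces.

\subsection{SPURIOUS CRITICAL POINTS}

SMI finds the pieces of an integral by collecting the points where two integration bounds meet. The same rule can be applied on any graph, but there it may square the number of boundaries at every elimination step. Many of these boundaries do not exist in the integral.

\begin{exa}\label{ex:spurious}
Let $\phi_1,\phi_2,\phi_3$ be indicators of unions of bounded intervals, each with $q$ endpoints, and consider $\phi_1(z-x)\phi_2(z-s)\phi_3(z)$. Integrating out $z$ creates the boundaries $x=s+b-a$ and $x=c-a'$, where $a,a'$ are endpoints of $\phi_1$, $b$ is one of $\phi_2$, and $c$ is one of $\phi_3$. These meet at up to $q^4$ values of $s$. Yet the integral over both $x$ and $z$ is a constant times $\int\phi_2(z-s)\phi_3(z)\,dz$, which has at most $q^2$ breakpoints.
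\end{exa}

Repeated squaring gives a bound that is doubly exponential in the depth of the search. We will avoid it by reading the boundaries directly from the atoms of the input.

\subsection{CASCADES}

The search is guided by a pseudo tree, as in discrete And/Or search \citep{dechter07}.

\begin{mydef}\textbf{(Pseudo Tree and Context)}
A pseudo tree $T$ for $G$ is a rooted tree on the same vertices such that each edge of $G$ joins a vertex to one of its ancestors. Let $D_v$ consist of $v$ and its descendants. The context $S_v$ is the set of proper ancestors of $v$ that have a $G$-neighbor in $D_v$. The width of $T$ is $\tau=\max_v|S_v|$.
\end{mydef}

The least possible width is the treewidth $\tw(G)$, and a pseudo tree of that width can be found in time $n^{O(\tw(G)+1)}$ \citep{arnborg87,dechter07}. The \emph{treedepth} of a connected graph is the least number of levels of a pseudo tree \citep{nesetril06}. For other graphs it is the maximum over the components.

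\begin{mydef}\textbf{(Cascade)}
A cascade of $G$ is a rooted tree on some of the vertices of $G$ in which every vertex forms a clique of $G$ together with its children. Its size is its number of edges. The cascade number $\kappa(G)$ is the largest size of a cascade.

A cascade of $G$ is a cascade of $\theta$ if every non-leaf vertex occurs in a single form together with all of its children. Given $T$, let $\kappa_v$ be the largest size of a cascade of $\theta$ that has its root in $S_v$ and its other vertices in $D_v$. Put $\kappa_v=0$ at the root of $T$, and let $\kappa=\max_v\kappa_v$.
\end{mydef}

Always $\kappa\le\kappa(G)$. If $G$ has no triangle, or if every atom has at most two variables, then the cascades of $\theta$ are paths. In particular $\kappa\le h_p$ when $G$ is a tree and $T=G$. If all atoms are univariate, then $\kappa=0$.

\begin{exa}\label{ex:hard}
A path on $n$ vertices has cascade number $n-1$. So does a complete binary tree in which siblings are joined by an edge, although it has treewidth two and logarithmic diameter. These are the shapes behind the two hardness results of \citet{zeng19b}.
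\end{exa}

\begin{pro}\label{pro:params}
If $G$ has treedepth $t$, then $\tw(G)\le t-1\le\kappa(G)\le2^t-2$. If deleting $k$ vertices from $G$ leaves a forest of height at most $h$, then $\kappa(G)\le2(k+1)(h+1)-2$.
\end{pro}

All proofs are given in Appendix~\ref{app:proofs}.

\section{SEARCH-BASED WMI}

The \emph{factors} of a WMI problem are the indicators of its clauses and, for each $\ell\in\mathcal L$, the function that equals $p_\ell$ where $\ell$ holds and $1$ elsewhere. The variables of a factor form a clique, so they lie on one branch of $T$. Assign each factor to its deepest variable, and let $\psi_v$ be the product of the factors assigned to $v$. For an instantiation $\vv s$ of $S_v$, the sub-problem at $v$ has the value
\begin{equation}\label{eq:rec}
F_v(\vv s)=\int_{\R^{D_v}}\prod_{u\in D_v}\psi_u\ d\vv y
=\int_{\R}\psi_v\prod_{c\text{ child of }v}F_c\ dx_v .
\end{equation}
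The second equality is Fubini's theorem, using $S_c\subseteq S_v\cup\{v\}$. At the root, $F_v$ is the number $\WMI(\theta,w)$. We first locate the pieces of $F_v$, and then show that one instantiation of the context per piece is enough.

\subsection{FINDING PIECES VIA CIRCUITS}

Let $\cA_v$ be the set of forms in the factors assigned to $D_v$. Write each $f\in\cA_v$ as $\vv a_f\cdot\vv y+g_f(\vv s)$, where $\vv y\in\R^{D_v}$ and $\vv s\in\R^{S_v}$.

\begin{mydef}\textbf{(Critical Hyperplane)}
A circuit at $v$ is an inclusion-minimal set $C\subseteq\cA_v$ whose vectors $(\vv a_f)_{f\in C}$ are linearly dependent. The dependency $\sum_{f\in C}\lambda_f\vv a_f=0$ is unique up to scaling, and $g_C=\sum_{f\in C}\lambda_ff$ is a function of $\vv s$ alone. If $g_C$ is not constant, then $C$ is a critical circuit and $\{g_C=0\}\subseteq\R^{S_v}$ is a critical hyperplane of $v$.
\end{mydef}

A form with $\vv a_f=0$ is a critical circuit by itself. The \emph{cells} of a finite set of hyperplanes are the connected components of the complement of their union.

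\begin{pro}\label{pro:poly}
The function $F_v$ is a polynomial on every cell of the critical hyperplanes of $v$.
\end{pro}

This is the chamber decomposition of parametric polytopes \citep{sturmfels95,clauss98}, adapted to theories and weights. On its own it gives no efficient algorithm, since a circuit could have $|D_v|+1$ members. The next proposition shows that circuits are no larger than cascades allow.

\begin{pro}\label{pro:circuit}
Every critical circuit at $v$ has at most $\kappa_v+1$ members. Hence $v$ has at most $m^{\kappa_v+1}$ critical hyperplanes.
\end{pro}

\subsection{CONTEXT INSTANTIATION}

Let $\cH_v$ be the set of critical hyperplanes of $v$. In the space of the variables $S_v\cup\{v\}$, let $\cE_v$ consist of the zero sets of the forms in $\psi_v$ and the hyperplanes given by the equations in $\cH_c$, for all children $c$ of $v$. The last integrand in~\eqref{eq:rec} is a polynomial on each cell of $\cE_v$.

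A member of $\cE_v$ that involves $x_v$ can be written as $x_v=b(\vv s)$, and we call the affine function $b$ a \emph{bound}. An instantiation $\vv s^\star$ is \emph{generic} if distinct bounds take distinct values at $\vv s^\star$, and $\vv s^\star$ lies on none of the members of $\cE_v$ that do not involve $x_v$.

Near a generic point the order of the bounds is fixed, so $F_v$ can be computed there by symbolic integration. The order may change elsewhere in the same cell of $\cH_v$, as it does in Example~\ref{ex:spurious}. Proposition~\ref{pro:poly} guarantees that the resulting polynomial does not change. Algorithm~\ref{alg:cmi} therefore caches it for the whole cell.

\begin{algorithm}[t]
\caption{CMI: Cell-Based Model Integration}\label{alg:cmi}
\textbf{Input:} theory $\theta$, weights $w$, pseudo tree $T$, hyperplane sets $\cH_v$\\
\textbf{Output:} $\WMI(\theta,w)$
\begin{algorithmic}[1]
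\ForAll{variables $v$, children before parents}
\ForAll{cells $R$ of $\cH_v$}
\State choose a generic $\vv s^\star\in R$, and order the bounds so that $b_1(\vv s^\star)<\dots<b_k(\vv s^\star)$
\For{$j=1,\dots,k-1$}
\State $x^\star\gets(b_j(\vv s^\star)+b_{j+1}(\vv s^\star))/2$
\State $P_j\gets$ product of the polynomials of $\psi_v$ and of the cached $F_c$ that apply at $(\vv s^\star,x^\star)$
\EndFor
\State cache $F_{v,R}(\vv s)\gets\sum_j\int_{b_j(\vv s)}^{b_{j+1}(\vv s)}P_j(\vv s,x)\,dx$
\EndFor
\EndFor
\State \textbf{return} the constant cached at the root
\end{algorithmic}
\end{algorithm}

\subsection{COMPLEXITY ANALYSIS}

The search space of CMI consists of the instantiations $(\vv s^\star,x^\star)$ that it visits. We also bound the full running time. This needs a separate argument, because exact volumes can have superpolynomially many digits \citep{lawrence91}.

\subsubsection{General Case: Arbitrary Primal Graphs}

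\begin{thm}\textbf{(Size of Search Space)}\label{thm:main}
Let $\theta$ be an SMT($\lra$) theory with any primal graph and polynomial per-literal weights $w$. Let $T$ be a pseudo tree of width $\tau$. Then CMI computes $\WMI(\theta,w)$ exactly, with a search space of size
\[
O\big(n\cdot m^{(\kappa+1)(\tau+1)}\big).
\]
Its running time, including the construction of the sets $\cH_v$, is $N^{O(\mu)}$, where
\[
\mu=\max_v\,(\kappa_v+1)(|S_v|+1)\le(\kappa+1)(\tau+1).
\]
\end{thm}

Compared with~\eqref{eq:smi}, the height of the primal tree is replaced by $\kappa$, which is defined for all graphs, and the height of the pseudo tree is replaced by its width. On a tree the search space is $O(n\,m^{2h_p+2})$. When $\kappa=0$ it is $O(n\,m^{\tau+1})$, the familiar bound for discrete models.

\begin{cor}\label{cor:classes}
WMI can be computed exactly within the following times.
\begin{enumerate}
\item[(a)] $N^{O((\kappa(G)+1)(\tw(G)+1))}$, and hence $N^{O((\kappa(G)+1)^2)}$, for every $G$.
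\item[(b)] $N^{O(2^t)}$, if $G$ has treedepth $t$.
\item[(c)] $N^{O((k+1)^2(h+1))}$, if deleting $k$ vertices from $G$ leaves a forest of height at most $h$.
\item[(d)] $\big(N(\Delta(\tau+1))^{\kappa}\big)^{O(\tau+1)}$, if $T$ and $\kappa$ are given and each variable occurs in at most $\Delta$ forms.
\item[(e)] $(NU)^{O(\tw(G)+1)}$, if $U\ge1$ and every atom compares a variable, or a difference of two variables, with an integer of absolute value at most $U$.
\end{enumerate}
\end{cor}

By~(c), the theory of Example~\ref{ex:sensor} takes polynomial time when $B$ has bounded height, and quasi-polynomial time when $B$ is balanced. By~(d), cascades of logarithmic size still allow polynomial time when $\Delta$ and $\tau$ are bounded. The synthetic benchmarks of \citet{zeng19} satisfy~(e) with $U=1$. They are therefore solvable in polynomial time even on paths, where those authors observed fast running times despite a super-exponential bound.

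\subsubsection{Special Case: Tree Primal Graphs}

Let $G$ be a rooted tree and take $T=G$. Here the cost can be expressed through the shape of the constraint on each edge.

\begin{mydef}\textbf{(Crossing Number)}
Let $v$ have parent $p$, and let $\chi_v$ be the product of the factors whose variables are exactly $x_v$ and $x_p$. The forms of $\chi_v$ define lines in the plane. Cut each line that involves both variables at its intersections with the other lines. A resulting open segment, possibly unbounded, is active if the polynomials of $\chi_v$ on its two sides differ. The crossing number $c_v$ is the largest number of active segments met by a line $x_v=\text{const}$, or $1$ if there is no active segment.
\end{mydef}

\begin{thm}\textbf{(Complexity on Trees)}\label{thm:tree}
Let $G$ be a tree of height $h_p\ge1$, and let $\Pi$ be the largest product of the crossing numbers along a path from the root to a leaf. Then WMI can be computed exactly in time $\Pi\cdot N^{O(1)}$. Always $\Pi\le(1+m/h_p)^{h_p}$. If $\theta$ is a conjunction of literals, then $\Pi\le2^{h_p}$.
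\end{thm}

Thus the factor $2c$ that each level contributes to the estimate for MP-WMI is replaced by $c_v\le c$, which may stay bounded as $c$ grows. For example, the volume of a polytope whose primal graph is a balanced tree is computable in polynomial time, however many inequalities each edge carries. The earlier bounds are quasi-polynomial in this case.

The factor $\Pi$ cannot be avoided by a method that lists the pieces of the root marginal. Let $c$ be even and $J_i=c^i\cdot([0,1]\cup[2,3]\cup\dots\cup[c-2,c-1])$. Require $x_0\in J_0$ and $x_i-x_{i-1}\in J_i$ for $1\le i\le h$. With root $x_h$ we have $\Pi=c^h$. The marginal of $x_h$ is the convolution of the indicators of the $J_i$. Its $(h+1)$-st distributional derivative has mass $\pm1$ at each of $0,1,\dots,c^{h+1}-1$, so all of these are breakpoints.

\section{LOWER BOUNDS}

We now ask how far Theorem~\ref{thm:main} can be improved by any algorithm. All instances in this section are unweighted.

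\subsection{HARDNESS FROM CASCADES}

The following reduction extends the subset-sum reductions of \citet{zeng19b} from the two shapes in Example~\ref{ex:hard} to all graphs.

\begin{pro}\label{pro:sum}
Given a graph $G$, a cascade of $G$ with $k$ vertices, and nonempty finite sets $A_1,\dots,A_k$ of integers, one can construct in polynomial time a theory with primal graph $G$ whose MI is the number of tuples in $A_1\times\dots\times A_k$ with sum zero.
\end{pro}

The assumption $\mathrm{FPT}\ne\#\mathrm{W}[1]$ is equivalent to saying that the $r$-cliques of a $q$-vertex graph cannot be counted in time $f(r)q^{O(1)}$ for any computable $f$ \citep{flum04}. The assumption $\mathrm{FPT}\ne\mathrm{W}[1]$ says the same about detecting an $r$-clique \citep{downey95}.

\begin{thm}\textbf{(Tractable Primal Graphs)}\label{thm:dichotomy}
Let $\mathcal G$ be a recursively enumerable class of graphs, and consider theories whose primal graph is in $\mathcal G$. If $\mathcal G$ has bounded treedepth, then WMI is computable in polynomial time. Otherwise MI is not computable in polynomial time unless $\mathrm{FPT}=\#\mathrm{W}[1]$, and its positivity is not decidable in polynomial time unless $\mathrm{FPT}=\mathrm{W}[1]$.
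\end{thm}

\subsection{THE PRODUCT IN THE EXPONENT}

One might hope for an exponent that adds the cascade number and the treewidth. The next construction shows that a graph can carry a clique problem whose size is their product.

\begin{thm}\textbf{(Cliques of Product Size)}\label{thm:product}
For all $a,b\ge2$ there is a graph $G_{a,b}$ with $\tw(G_{a,b})\le a+1$ and $\kappa(G_{a,b})\le5a+4b+3$ that has the following property. Given a graph $\Lambda$ on $q\ge2$ vertices, one can construct in time polynomial in $a,b,q$ a theory with primal graph $G_{a,b}$ whose MI is $(ab)!$ times the number of $ab$-cliques of $\Lambda$.
\end{thm}

\begin{cor}\label{cor:sat}
Let $0<\varepsilon<1$. Suppose MI is computable in time $N^{O(\kappa(G)^{1-\varepsilon}+1)}$ on paths, or in time $N^{O(\kappa(G)^{2-\varepsilon}+1)}$ on all graphs. Then 3-SAT with $k$ clauses is solvable in time $2^{O(k^{1-\varepsilon/2}\log k)}$.
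\end{cor}

Unless 3-SAT has such an algorithm, the powers of $\kappa(G)$ in Corollary~\ref{cor:classes}(a) are therefore the right ones: one for bounded treewidth, and two in general. We do not rely on the Exponential Time Hypothesis, whose refutation has been announced \citep{openai26}. The announced bound has the form $2^{k^{1-o(1)}}$ and does not reach the one above.

\section{RELATED WORK}

Search over finitely many values of a real variable, and the use of critical points to find them, are due to \citet{zeng19}. Our algorithm for trees refines the message passing of \citet{zeng20a}. Recent work on constrained MAP inference also assumes a tree of bounded diameter for its tractability result \citep{kurscheidt26}. \citet{belle16} use component caching when atoms do not link different variables, which is the case $\kappa=0$. Symbolic elimination of variables from piecewise polynomials on general graphs goes back at least to \citet{sanner12}. We add a bound on the number of pieces that are needed, and a procedure that caches only those.

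\citet{wu26} run Fourier--Motzkin elimination along balanced tree decompositions and obtain single-exponential quantifier elimination for constant treewidth. For fixed treedepth, the usual squaring estimate for such elimination already gives polynomially many boundaries. Circuits are needed for the bounds in terms of $\kappa$, where that estimate is doubly exponential. Discarding non-minimal combinations of inequalities is a classical device in Fourier--Motzkin elimination \citep{imbert93}. The matching argument behind Proposition~\ref{pro:circuit} is a variant of a theorem of \citet{lovasz70} on choosing a forest from a set system.

Corollary~\ref{cor:classes}(e) has counterparts for the satisfiability of difference constraints \citep{dabrowski24} and for counting linear extensions \citep{kangas16} under bounded treewidth. The encoding of cliques by sums used for Theorem~\ref{thm:dichotomy} is standard \citep{downey95,abboud14}. The form of that theorem follows the finite-domain dichotomy of \citet{dalmau04}.

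\section{CONCLUSIONS}

We gave an exact WMI algorithm for arbitrary primal graphs, with an exponent proportional to the product of the treewidth and the cascade number, and a sharper algorithm for trees. Cycles do not prevent tractable inference. Under a standard assumption, the tractable classes are those of bounded treedepth. Our results are worst-case bounds, and we have not evaluated an implementation. It remains open to determine the best exponent for each individual graph of large treewidth.

\appendix
\section{PROOFS}\label{app:proofs}

\subsection{PROOF OF PROPOSITION~\ref{pro:params}}

\begin{cla}\label{cla:split}
\begin{enumerate}
\item[(i)] After $k$ vertices are deleted from a cascade of $G$, the remaining vertices can be partitioned into at most $k+1$ cascades of $G$. If only the root is deleted, at most one is needed.
\item[(ii)] A cascade contained in a subtree of a pseudo tree with $j$ levels in that subtree has at most $2^j-1$ vertices.
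\end{enumerate}
\end{cla}

\begin{proof}
(i) Add a new vertex above the root of the cascade, and name every edge of the resulting tree $Y$ after its lower end. Two edges of $Y$ with a common end are then adjacent vertices of $G$. Conversely, take any subtree of $Y$ with at least one edge and root it at a leaf. Let the children of an edge be the edges directly below its lower end. This makes its edges a cascade of $G$. Deleting $k$ edges of $Y$ leaves $k+1$ trees. If only the top edge is deleted, one of the two trees has no edge.

(ii) A cascade is connected in $G$, so one of its vertices is an ancestor of all the others in the pseudo tree. Delete it. By~(i) at most two cascades remain. Each is connected, and hence lies in a subtree with at most $j-1$ levels. By induction there are at most $1+2(2^{j-1}-1)$ vertices.
\end{proof}

\begin{proof}\textbf{(Proof of Proposition~\ref{pro:params})}
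We may take $G$ connected. A pseudo tree with $t$ levels has width at most $t-1$. A depth-first search tree is a pseudo tree whose branches are paths of $G$, and paths are cascades, so $t-1\le\kappa(G)$. Claim~\ref{cla:split}(ii) gives $\kappa(G)\le2^t-2$.

A cascade in a forest of height at most $h$ is a path with at most $2h+1$ vertices. Under the second hypothesis, Claim~\ref{cla:split}(i) therefore bounds the number of vertices of any cascade of $G$ by $k+(k+1)(2h+1)=2(k+1)(h+1)-1$.
\end{proof}

\subsection{PROOF OF PROPOSITION~\ref{pro:poly}}

\begin{proof}
Fix a cell $R$ and let $d=|D_v|$. A sign vector $\sigma\in\{\pm1\}^{\cA_v}$ fixes the truth value of every atom in the factors assigned to $D_v$. Call $\sigma$ admissible if it satisfies the clauses among these factors. In that case let $W_\sigma$ be the product of the weights, among these factors, of the literals it satisfies. Put
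\[
P_\sigma(\vv s)=\{\vv y:\sigma_ff(\vv y,\vv s)\ge0\text{ for all }f\in\cA_v\}.
\]
For admissible $\sigma$ this set is bounded, because the unit clauses that bound the variables of $D_v$ are assigned to $D_v$. A form with $\vv a_f=0$ does not vanish on $R$, and any other form vanishes only on a null set of $\vv y$. So for $\vv s\in R$,
\[
F_v(\vv s)=\sum_{\sigma\text{ admissible}}\int_{P_\sigma(\vv s)}W_\sigma(\vv y,\vv s)\,d\vv y .
\]
It suffices to treat one term.

Call $B\subseteq\cA_v$ a basis if $(\vv a_f)_{f\in B}$ is a basis of $\R^{d}$. The forms in $B$ have a unique common zero $\vv y_B(\vv s)$, which is affine in $\vv s$. For $f\notin B$, the set $B\cup\{f\}$ contains a circuit $C$ with $f\in C$ and $\lambda_f\ne0$, and
\[
\lambda_f\,f(\vv y_B(\vv s),\vv s)=g_C(\vv s).
\]
Either $g_C$ is constant or it has no zero in $R$. Hence the sign of $f(\vv y_B(\vv s),\vv s)$, whether positive, negative or zero, is the same for all $\vv s\in R$.

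The vertices of $P_\sigma(\vv s)$ are the points $\vv y_B(\vv s)$ that belong to it. The signs just considered determine which bases give vertices, which give the same vertex, and which forms vanish at each vertex. The faces are the convex hulls of the vertices at which a given set of forms vanishes. Thus the vertices are affine functions of $\vv s\in R$, and the face lattice does not depend on $\vv s$. In particular the dimension is constant. If it is less than $d$, the term is zero.

Otherwise take the barycentric subdivision, representing each face by the average of its vertices. Its simplices are indexed by the maximal chains of the face lattice, and each has vertices $\vv z_0(\vv s),\dots,\vv z_d(\vv s)$ that are affine in $\vv s$. The integral over such a simplex is
\[
\big|\det(\vv z_1-\vv z_0,\dots,\vv z_d-\vv z_0)\big|
\int_{t_i\ge0,\ \sum t_i\le1}W_\sigma\Big(\vv z_0+\sum_it_i(\vv z_i-\vv z_0),\ \vv s\Big)\,d\vv t .
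\]
The determinant never vanishes on the connected set $R$, so its sign is constant. The expression is therefore a polynomial in $\vv s$.
\end{proof}

\subsection{PROOF OF PROPOSITION~\ref{pro:circuit}}

\begin{proof}
Let $C$ be a critical circuit with $k+1$ members, where $k\ge1$. Since $g_C$ is not constant, some variable $u_0\in S_v$ occurs in some member of $C$, which we call $f_{u_0}$. The vectors of the other $k$ members are independent. So there is a set $V\subseteq D_v$ of $k$ coordinates on which they form a nonsingular matrix. A nonzero term of its determinant gives a bijection $u\mapsto f_u$ from $V$ to $C\setminus\{f_{u_0}\}$ such that $u$ occurs in $f_u$.

On $V\cup\{u_0\}$, draw an arc from $u$ to each $u'\in V\setminus\{u\}$ that occurs in $f_u$. Let $V'\subseteq V$ be the set of vertices reachable from $u_0$. Consider the $|V'|+1$ vectors $\vv a_{f_u}$ with $u\in V'\cup\{u_0\}$. Their restrictions to $V$ are supported on $V'$, so these restrictions are dependent. Restriction to $V$ is injective on the span of $(\vv a_f)_{f\in C}$, because both this span and its image have dimension $k$. The unrestricted vectors are therefore dependent too. Minimality of $C$ forces $V'=V$.

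Choose a spanning tree directed away from $u_0$. Each vertex $u$ occurs in $f_u$ together with all of its children. This is a cascade of $\theta$ of size $k$ with its root in $S_v$ and its other vertices in $D_v$. Hence $k\le\kappa_v$. Finally, a set of $m$ forms has at most $m^{\kappa_v+1}$ nonempty subsets of size at most $\kappa_v+1$.
\end{proof}

\subsection{PROOF OF THEOREM~\ref{thm:main}}

We prove a slightly more general statement, which allows extra hyperplanes.

\begin{cla}\label{cla:time}
Suppose each $\cH_v$ is a given finite set of hyperplanes in $\R^{S_v}$ that includes the critical ones and has integer coefficients of $N^{O(1)}$ bits. Then CMI is correct and runs in time polynomial in $\Gamma=\max_v(N+|\cH_v|)^{|S_v|+1}$.
\end{cla}

\begin{proof}
\emph{Correctness.} Assume that the polynomials cached for the children of $v$ are correct. Choose an open ball $O\subseteq R$ around $\vv s^\star$ in which all points are generic. The bounds have the same order throughout $O$. The set
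\[
\{(\vv s,x):\vv s\in O,\ b_j(\vv s)<x<b_{j+1}(\vv s)\}
\]
is convex and meets no member of $\cE_v$. So each form of $\psi_v$ has one sign on it, and its projection to $\R^{S_c}$ lies in one cell of $\cH_c$ for each child $c$. The last integrand in~\eqref{eq:rec} thus equals $P_j$ on this set. The integrand vanishes below $b_1$ and above $b_k$, since the numerical bounds on $x_v$ are among the $b_j$. Hence $F_{v,R}=F_v$ on $O$. By Proposition~\ref{pro:poly}, $F_v$ is a polynomial on $R$, so the two agree on all of $R$.

\emph{Cells and generic points.} Let $d=|S_v|$. There are at most $\sum_{i\le d}\binom{|\cH_v|}{i}\le\Gamma$ cells. We list their sign vectors by inserting the hyperplanes one at a time and testing both sides of each current cell by linear programming. This also yields a rational point $\vv s^0$ in each cell.

A generic point must avoid the zeros of $L\le|\cE_v|^2$ nonzero affine functions, and $|\cE_v|\le m+n\Gamma$. Each of these functions has at most $d$ zeros on the curve $\vv s^0+(\eta,\eta^2,\dots,\eta^d)$. We try $dL+1$ equally spaced positive values of $\eta$, small enough to stay in the cell, and one of them is generic. All of this takes time $\Gamma^{O(1)}$.

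\emph{Polynomials.} Let $\delta=n+\sum_\ell\deg p_\ell=O(N)$. Degrees add under products, and each integration adds at most one. So all polynomials have degree at most $\delta$. Those used at $v$ have at most $(\delta+1)^{d+1}=\Gamma^{O(1)}$ coefficients. Table look-ups, products, antiderivatives and substitutions of bounds therefore take $\Gamma^{O(1)}$ arithmetic operations.

\emph{Lengths of numbers.} Let $q_v$ be the product of the denominators in the weights assigned to $v$. Let $L_v$ be the product of the denominators in the bounds at $v$, so that $\log L_v\le|\cE_v|N^{O(1)}$. An antiderivative divides each coefficient by an integer that is at most $\delta$, and the substitution of a bound contributes a denominator dividing $L_v^\delta$. By induction,
\[
Q_v=q_v\,\delta!\,L_v^{\delta}\prod_{c\text{ child of }v}Q_c
\]
is a common denominator of all polynomials computed at $v$. Each variable contributes to $Q_v$ at most once, so $\log Q_v=\Gamma^{O(1)}$.

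For magnitudes, measure a polynomial by the sum of the absolute values of its coefficients. This norm is submultiplicative and does not grow under antidifferentiation. Substituting a bound multiplies it by at most $2^{N^{O(1)}}$. Let $M_v$ be the maximum of $1$ and the norms of the polynomials computed at $v$. Then $M_v\le2|\cE_v|\,2^{N^{O(1)}}\prod_cM_c$, and so $\log M_v=\Gamma^{O(1)}$. All coefficients thus have $\Gamma^{O(1)}$ bits.
\end{proof}

\begin{proof}\textbf{(Proof of Theorem~\ref{thm:main})}
Removing a non-root leaf from a cascade of $\theta$ leaves a cascade of $\theta$. We can therefore find $\kappa_v$ by trying all rooted trees of size $1,2,\dots$ on the variables until some size fails. This takes time $N^{O(\kappa_v+1)}$. By Proposition~\ref{pro:circuit}, testing the subsets of $\cA_v$ of size at most $\kappa_v+1$ yields all critical hyperplanes within the same time. By Cramer's rule they have integer coefficients of $N^{O(1)}$ bits. Claim~\ref{cla:time} now applies with $\Gamma=N^{O(\mu)}$.

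For the search space, put $K=m^{\kappa+1}$. Each $\cH_v$ has at most $\sum_{i\le\tau}\binom Ki\le K^\tau+1$ cells, and each cell leads to at most $|\cE_v|$ instantiations. Every variable has at most one parent, so $\sum_v|\cE_v|\le nm+nK\le2nK$. The total is at most $4nK^{\tau+1}$.
\end{proof}

\subsection{PROOF OF COROLLARY~\ref{cor:classes}}

\begin{proof}
(a) Use a pseudo tree of width $\tw(G)$, together with $\kappa\le\kappa(G)$ and Proposition~\ref{pro:params}.

(b) A pseudo tree with $t$ levels is found in time $n^{O(t)}$ by trying each root and recursing on the components. If $v$ has depth $i$, then $|S_v|\le i$. Deleting the root of a cascade counted by $\kappa_v$ leaves at most one cascade, which lies in $D_v$. So $\kappa_v\le2^{t-i}-1$ by Claim~\ref{cla:split}. Hence $\mu\le\max_i(i+1)2^{t-i}\le2^t$.

(c) Here $\tw(G)\le k+1$. Apply~(a) and Proposition~\ref{pro:params}.

(d) Call two forms neighbors if they share a variable. A form has at most $\tau+1$ variables, so it has at most $\Delta(\tau+1)$ neighbors, itself included. A circuit is connected under this relation, since otherwise its dependency would split into smaller ones. By Proposition~\ref{pro:circuit}, each critical circuit is thus the set of forms visited by a walk of $2\kappa$ steps. Enumerate these at most $m(\Delta(\tau+1))^{2\kappa}$ walks and apply Claim~\ref{cla:time}.

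(e) Add a vertex $o$ with $x_o=0$, and regard each form $x_u-x_{u'}-e$ as an edge $uu'$. For a non-root $v$, merge $S_v\cup\{o\}$ into one vertex. The vectors $\vv a_f$ are the signed incidence vectors of the resulting multigraph with that vertex omitted. The circuits are therefore its cycles, including loops, and have at most $|D_v|+1\le n$ edges. The signed sum of the forms along a cycle telescopes. So each critical hyperplane is $x_u-x_{u'}=e$ with $u,u'\in S_v\cup\{o\}$ and an integer $|e|\le nU$. Apply Claim~\ref{cla:time} to all $O(n^3U)$ such hyperplanes and a pseudo tree of width $\tw(G)$.
\end{proof}

\subsection{PROOF OF THEOREM~\ref{thm:tree}}

\begin{proof}
Write $x$ for $x_v$ and $y$ for the variable of its parent. Let $E_v(x)$ be the product of the factors in $x$ alone and of the functions $F_c$ of the children of $v$. It has bounded support. We have $F_v(y)=\int\chi_v(x,y)E_v(x)\,dx$, and at the root the answer is $\int E_v(x)\,dx$.

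\emph{Breakpoints.} Define finite sets from the leaves upwards. Let $X_v$ consist of the zeros of all forms in $x$ alone and of the members of $Y_c$ for all children $c$. For non-root $v$, let $Y_v$ consist of
\begin{itemize}
\item the zeros of the forms of $\chi_v$ in $y$ alone,
\item the $y$-coordinates of the points where two lines of $\chi_v$ cross, and
\item the $y$-coordinates of the points where an active segment meets a line $x=\xi$ with $\xi\in X_v$.
\end{itemize}
Then $|X_v|\le m+\sum_c|Y_c|$ and $|Y_v|\le m^2+c_v|X_v|\le c_v(2m^2+\sum_c|Y_c|)$. Let $\Pi_v$ be the largest product of crossing numbers on a path from $v$ down to a leaf, including $c_v$. Induction gives $|Y_v|\le2m^2|D_v|\Pi_v$. So all these sets have size $O(nm^2\Pi)$.

\emph{Integration.} Assume that each $F_c$ is known and is a polynomial on every component of $\R\setminus Y_c$. Then $E_v$ is a polynomial on every component of $\R\setminus X_v$. With $\delta$ as in the proof of Claim~\ref{cla:time}, one sweep from left to right computes the pieces of
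\[
M_k(z)=\int_{-\infty}^zx^kE_v(x)\,dx,\qquad0\le k\le\delta .
\]

Let $I$ be a component of $\R\setminus Y_v$. The lines of $\chi_v$ do not cross in the strip $y\in I$, and they divide it into at most $m+1$ slabs. Merge slabs that are separated by an inactive segment. On each remaining slab $\alpha(y)<x<\beta(y)$, the function $\chi_v$ equals one polynomial $\sum_kr_k(y)x^k$, apart from finitely many $x$ for each $y$. The slab contributes
\[
\sum_kr_k(y)\big(M_k(\beta(y))-M_k(\alpha(y))\big)
\]
to $F_v(y)$. Each of $\alpha$ and $\beta$ is infinite, is a constant in $X_v$, or follows an active segment. In the last case it avoids $X_v$ for all $y\in I$, by the definition of $Y_v$. It then stays in a single piece of $M_k$, which we find by binary search. So $F_v$ is a polynomial on $I$, of degree at most $\delta$, and is obtained with $N^{O(1)}$ operations. The total number of operations, including sorting, is $\Pi N^{O(1)}$.

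\emph{Lengths of numbers.} Let $Z$ be the product of the absolute values of all nonzero $1\times1$ and $2\times2$ minors of the coefficient matrix of the forms. Then $\log Z=N^{O(1)}$. Each breakpoint starts as the zero of a univariate form or as a coordinate of a crossing, with denominator dividing $Z$. It then passes through fewer than $n$ affine maps, each obtained by solving one form for one variable. So all breakpoints have denominators dividing $Z^n$ and absolute value at most $2^{N^{O(1)}}$.

The computation at $v$ substitutes only breakpoints and solved forms into polynomials of degree $O(\delta)$. As in Claim~\ref{cla:time}, a common denominator at $v$ is the product of those of the children and an integer of $N^{O(1)}$ bits. Likewise, the bound on the norms is the product of those of the children and a factor $(|X_v|+1)2^{N^{O(1)}}$. Since $\log\Pi=N^{O(1)}$, all numbers have $N^{O(1)}$ bits.

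\emph{Bounds on $\Pi$.} If $m_v$ forms involve both $x$ and $y$, then $c_v\le1+m_v$. The $m_v$ sum to at most $m$, so the inequality of arithmetic and geometric means gives $\Pi\le(1+m/h_p)^{h_p}$. If $\theta$ is a conjunction of literals, then off its lines $\chi_v$ is one polynomial times the indicator of a convex region, and all its lines involve both variables. The active segments lie on the boundary of that region, which a line $x=\text{const}$ meets at most twice. Hence $c_v\le2$.
\end{proof}

\subsection{PROOF OF PROPOSITION~\ref{pro:sum}}

For a nonempty finite set $A$ of integers, let $J(A)=\bigcup_{a\in A}(na,na+1)$, where $n$ is the number of variables. If $A=\{a_1<\dots<a_q\}$, then $z\in J(A)$ is expressed by the clauses
\[
(z>na_1)\ \land\ (z<na_q+1)\ \land\ \bigwedge_{i<q}(z<na_i+1\ \lor\ z>na_{i+1}).
\]
We use the following fact. If $1\le j\le n$ and $z_i\in(na_i,na_i+1)$ for integers $a_1,\dots,a_j$, then
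\begin{equation}\label{eq:round}
n\sum_ia_i<\sum_iz_i<n\Big(1+\sum_ia_i\Big).
\end{equation}

\begin{proof}
Index the sets by the vertices of the cascade. For each such vertex $u$, require
\[
z_u:=x_u-\sum_{c\text{ child of }u}x_c\ \in J(A_u).
\]
The variables of these clauses form a clique of $G$. Require $0<x_r<n$ at the root $r$ of the cascade, and $0<x_u<1$ for all vertices outside the cascade. Choose an integer $L$ of polynomial length so large that these constraints imply $|x_u|<L$ for every $u$. Add these bounds, and add the redundant clause $(x_u<L\lor x_{u'}<L)$ for each edge $uu'$ of $G$. The primal graph is now exactly $G$.

On the cascade, the map $\vv x\mapsto\vv z$ is triangular with determinant one, and $x_r=\sum_uz_u$. Each tuple $(a_u)$ corresponds to a unit cube in the $\vv z$-coordinates, and these cubes are disjoint. By~\eqref{eq:round}, the constraint at the root holds on the whole cube if $\sum_ua_u=0$, and nowhere on it otherwise.
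\end{proof}

\subsection{PROOF OF THEOREM~\ref{thm:dichotomy}}

\begin{proof}
The first statement is Corollary~\ref{cor:classes}(b). Suppose that $\mathcal G$ has unbounded treedepth. By Proposition~\ref{pro:params}, its graphs contain cascades of every size.

We count the $r$-cliques, $r\ge2$, of a graph $\Lambda$ on $\{0,\dots,q-1\}$ with at least one edge. Give each ordered pair $(i,j)$ of distinct indices in $\{1,\dots,r\}$ its own power $\beta_{ij}$ among $q^0,\dots,q^{r(r-1)-1}$. Define $k=r+\binom r2$ sets by
\[
A_i=\Big\{a\sum_{j\ne i}\beta_{ij}:0\le a<q\Big\},\qquad
A_{ij}=\{-a\beta_{ij}-b\beta_{ji}:a<b,\ ab\in E(\Lambda)\}\quad(i<j).
\]
By uniqueness of base-$q$ expansions, a tuple sums to zero exactly when, for all $i<j$, the edge chosen from $A_{ij}$ consists of the vertices chosen from $A_i$ and $A_j$, in this order. So the tuples with sum zero correspond bijectively to the $r$-cliques.

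Enumerate $\mathcal G$ until a graph with a cascade on $k$ vertices appears. The time needed is a computable function of $r$. Proposition~\ref{pro:sum} then gives, in time $f(r)q^{O(1)}$, a theory on this graph whose MI is the number of $r$-cliques. A polynomial-time algorithm for MI on $\mathcal G$ would count the cliques in time $f(r)^{O(1)}q^{O(1)}$. One for positivity would detect a clique in that time.
\end{proof}

\subsection{PROOF OF THEOREM~\ref{thm:product} AND COROLLARY~\ref{cor:sat}}

\begin{proof}\textbf{(Proof of Theorem~\ref{thm:product})}
We build a rooted forest on the variables and give each variable $u$ a set $A_u$ of integers. We require $x_u-x_p\in J(A_u)$ if $u$ has parent $p$, and $x_u\in J(A_u)$ if $u$ is a root, and we add redundant numerical bounds. As before, each selection of one integer from every set corresponds to a region of volume one, and these regions are disjoint.

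Let $X_u$ be the sum of the integers selected on the path from a root to $u$. By~\eqref{eq:round}, for every integer $e$ the atom $x_u<ne$ holds exactly when $X_u<e$. We may thus add clauses over such tests, and the MI is the number of selections that satisfy them.

Let $V=\{0,\dots,q-1\}$ be the vertex set of $\Lambda$, and put $Q=q^b$. A \emph{position} is a pair $(i,r)$ with $1\le i\le a$ and $0\le r<b$.

\emph{Hubs.} For each $i$, create a path of $b$ variables that starts at a root, with the sets $\{dq^r:d\in V\}$ for $r=0,\dots,b-1$. Its last variable is the hub $h_i$. A selection on these paths puts a vertex $d_{i,r}\in V$ in every position, and $X_{h_i}=\sum_rd_{i,r}q^r$ lies in $[0,Q)$.

\emph{Readers.} A reader for $(i,r)$ is a path of $b+2$ new variables hanging from $h_i$. The first has the set $\{0\}$. The second, called the port, has the set $\{eQ:e\in V\}$. The other $b$ have the sets $\{-dq^s:d\in V\}$ for $s\in\{0,\dots,b-1\}\setminus\{r\}$, and $\{-d(q^r+Q):d\in V\}$. We require $X_u=0$ at the last variable $u$. If the digits selected at the last $b$ variables are $d'_0,\dots,d'_{b-1}$, this says
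\[
\sum_sd_{i,s}q^s+eQ=\sum_sd'_sq^s+d'_rQ .
\]
By uniqueness of base-$q$ expansions, exactly one selection in the reader satisfies this, and it has $e=d_{i,r}$. So the port $y$ satisfies $\lfloor X_y/Q\rfloor=d_{i,r}$.

\emph{Adjacency.} For each unordered pair of distinct positions, create a new reader for each of the two, with ports $y$ and $y'$. For every $(e,e')\in V^2$ that is not an edge of $\Lambda$, including those with $e=e'$, add the clause
\[
X_y<eQ\ \lor\ X_y\ge(e+1)Q\ \lor\ X_{y'}<e'Q\ \lor\ X_{y'}\ge(e'+1)Q .
\]
The satisfying selections now correspond bijectively to the ways of filling the $ab$ positions with pairwise adjacent vertices. This gives the stated value of the MI. The construction has size polynomial in $a,b,q$.

The primal graph $G_{a,b}$ is the forest together with the edges $yy'$, and does not depend on $\Lambda$. Deleting the $a$ hubs leaves trees with at most $2b+4$ vertices each, so the treewidth is at most $a+1$. Two paired ports have no common neighbor, so there is no triangle and every cascade is a path. A path has exactly five edges between two consecutive hubs, since it must pass through a pair of ports. It has at most $2b+4$ edges before its first hub and at most $2b+4$ after its last. A path without hubs has at most $2b+3$ edges. Hence $\kappa(G_{a,b})\le5(a-1)+4b+8$.
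\end{proof}

\begin{proof}\textbf{(Proof of Corollary~\ref{cor:sat})}
The textbook reduction turns a 3-CNF with $k$ clauses into a subset-sum instance with $O(k)$ numbers $a_i$ and a target $e$, all of $O(k)$ bits. Apply Proposition~\ref{pro:sum} to a path, with the sets $\{0,a_i\}$ and $\{-e\}$. Then $N=k^{O(1)}$ and $\kappa(G)=O(k)$, so the first hypothesis gives time $2^{O(k^{1-\varepsilon}\log k)}$.

For the second, repeat clauses until their number is a square $a^2=O(k)$ with $a\ge2$. Let $\Lambda$ have one vertex for each occurrence of a literal, and join two occurrences if they lie in different clauses and are not complementary. The formula is satisfiable exactly when $\Lambda$ has an $a^2$-clique. Theorem~\ref{thm:product} with $b=a$ gives $N=k^{O(1)}$ and $\kappa(G)=O(\sqrt k)$. The second hypothesis then gives time $2^{O(k^{1-\varepsilon/2}\log k)}$.
\end{proof}

\end{document}
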